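\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diver}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{One Corrector for Complex Domains: Parameter-Uniform\\ Convergence of Finite Element Operator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite element operator network (FEONet) of Lee, Ko and Hong works on complex domains, and on an interval it captures a boundary layer by adding one corrector to the basis. We ask whether one corrector can also serve a complex domain. In dimension at least two, adding a fixed number of functions is not enough. We prove that \emph{multiplying} the nodal basis by one explicit function is enough. For coercive convection-diffusion problems on piecewise smooth domains, the resulting Galerkin method and its FEONet converge in the energy norm, uniformly for all diffusion parameters $\e\in(0,1]$. The mesh is unstructured and independent of $\e$. There is no stabilization term, no compatibility condition on the load, and no restriction on the streamlines. The condition number is $O(\e h^{-2}+h^{-1})$. Under a geometric condition that covers discs, polytopes and domains with holes, the uniform rate for linear elements is $h^{1/4}$. We show that this exponent is sharp, already for a constant load on a square with a hole.
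\end{abstract}

\section{Introduction}
Convection-diffusion equations describe how a flow carries heat or a chemical species. When the diffusion parameter $\e$ is small, the solution drops to its boundary value across a layer of width $O(\e)$ at the outflow boundary. Further layers form where the flow is tangent to the boundary and behind obstacles. A numerical method is called \emph{parameter-uniform} if its error tends to zero under mesh refinement uniformly in $\e$.

The standard finite element method (FEM) lacks this property, and there are several classical remedies \cite{RST}. Layer-adapted meshes give high uniform rates, but they depend on $\e$ and require detailed knowledge of the layers. Stabilized methods with weakly imposed boundary conditions work on unstructured meshes \cite{Sch}, but they do not represent an unresolved layer. A third remedy keeps the mesh and enriches the space with layer functions, called correctors. It goes back to Han and Kellogg \cite{HK}. It has been analyzed on an interval \cite{CT}, in rectangular geometry \cite{JT} and on a disc \cite{HJT}, each time through an asymptotic expansion built for that geometry.

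Correctors have recently entered scientific machine learning; see, e.g., \cite{GK,XR}. The FEONet \cite{LKH} predicts finite element coefficients from the data of a PDE. It is trained on the Galerkin residual and needs no precomputed solutions. Two of its strengths are demonstrated separately in \cite{LKH}. With $\e=0.1$, it solves a convection-diffusion equation on a disc, a polygon and a square with a hole. With $\e=10^{-5}$, it solves the one-dimensional equation after a single corrector is added to the basis. The enriched network is developed further in \cite{eFEO}. The convergence theorems of \cite{LKH,HKL} concern a fixed differential operator, and their constants depend on its finite element matrix, which can degenerate as $\e\to0$.

This raises a question. \emph{Is there a single explicit corrector that makes the FEONet parameter-uniform on a complex domain?} In this paper we answer it as follows.
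\begin{itemize}
\item No fixed number of additional basis functions suffices in dimension $d\ge2$ (Proposition~\ref{prop:add}).
\item One corrector suffices if it multiplies the basis. This holds for every piecewise smooth domain, every $C^2$ velocity field satisfying the usual coercivity condition, and every $L^2$ load (Theorem~\ref{thm:conv}).
\item The residual loss then controls the error independently of $\e$, and the trained network converges uniformly in $\e$ (Theorems~\ref{thm:stab} and~\ref{thm:net}).
\item On a class of domains containing the three above, the uniform rate is $h^{1/4}$, and it cannot be improved (Theorems~\ref{thm:rate} and~\ref{thm:sharp}).
\end{itemize}
The statements about the Galerkin method do not involve networks. We know of no earlier proof of parameter-uniform convergence in the energy norm, on unstructured meshes independent of $\e$, for domains of this generality.

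Multiplying a basis by a function that vanishes on the boundary is an old device of Kantorovich and Rvachev; see \cite{HRW}. Multiplying it by special functions is the idea of the partition of unity method \cite{MB}. Our contribution is the choice of the multiplier and its analysis. We never construct corner layers or characteristic layers. Instead we discard thin tubes around the streamlines that produce them. When the mesh is fine enough to see what was discarded, we recover it using a quarter of a derivative of elliptic regularity, which every Lipschitz domain provides.

Section~\ref{sec:method} describes the method and states the convergence results. Section~\ref{sec:ex} gives examples and lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{FEONet with a multiplicative corrector}\label{sec:method}
Let $D\subset\R^d$ be a bounded Lipschitz domain with outer normal $\nu$. For $0<\e\le1$ we consider
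\begin{equation}\label{eq:pde}
-\e\Delta u+Tu=f\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,\qquad Tu:=b\cdot\nabla u+cu .
\end{equation}
Here $b$ and $c$ are $C^2$ on $\R^d$, and $c-\frac12\diver b\ge c_0>0$ in $D$. The case $c=0$ is treated in Section~\ref{sec:c0}. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $\e$ and of the mesh size $h$. Set
\[
B[u,v]=\e(\nabla u,\nabla v)+(Tu,v),\qquad \|v\|_\e^2=\e\|\nabla v\|^2+\|v\|^2 .
\]
Then $B[v,v]\gtrsim\|v\|_\e^2$ on $H^1_0(D)$. An outflow layer has energy norm of order one, so a method that converges uniformly in $\|\cdot\|_\e$ must reproduce its profile.

\subsection{Model description}
The following standing assumption says that $\partial D$ is smooth away from a set $E$ of corners and edges.

\begin{assumption}\label{ass:D}
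There are a closed, possibly empty set $E\subset\partial D$ of surface measure zero and functions $\rho,r\in C^3(D)$ such that
\begin{gather*}
\rho\asymp\dist(\cdot,\partial D),\qquad r\asymp\min\{1,\dist(\cdot,E)\},\\
|\nabla^j\rho|+|\nabla^jr|\lesssim r^{1-j}\quad(j=1,2,3),\qquad \bigl||\nabla\rho|^2-1\bigr|\lesssim\rho/r .
\end{gather*}
\end{assumption}

We define the corrector by
\begin{equation}\label{eq:psi}
\psi=1-\exp\Bigl(-\frac{m\rho}{\e}\Bigr),\qquad
m=\Bigl(\beta^2+\frac{\rho^2}{r^2}+\e^{2/3}\Bigr)^{1/2},\qquad \beta=-b\cdot\nabla\rho .
\end{equation}
Near a point of $\partial D\setminus E$, the function $\rho$ extends to a $C^2$ defining function of $D$, and $\beta=b\cdot\nu$ on the boundary. We shall also use
\[
\sigma=r\beta|\beta| .
\]
Since $|\nabla\beta|\lesssim1/r$, the function $\sigma$ is Lipschitz on $\overline D$. On $\partial D$ it is positive at outflow points, negative at inflow points, and zero at characteristic points and on $E$.

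Let $\mathcal T_h$, $h\le1$, be conforming, shape-regular, quasi-uniform simplicial meshes that cover $\overline D$ and satisfy $|K\cap D|\gtrsim|K|$ for each element $K$. A fitted mesh of a polytope is an example. The volume condition serves only to make the basis stable; Theorems~\ref{thm:conv} and~\ref{thm:rate} hold as soon as every element meets $D$. Let $S_h$ be the space of continuous piecewise linear functions, with nodal basis $\phi_1,\dots,\phi_N$, \emph{boundary nodes included}. We take
\[
V_h=\operatorname{span}\{\psi\phi_1,\dots,\psi\phi_N\}\subset H_0^1(D).
\]
The Galerkin solution $u_h=\sum_k\alpha_k^*\psi\phi_k$ is determined by
\[
A\alpha^*=F,\qquad A_{ik}=B[\psi\phi_k,\psi\phi_i],\qquad F_i=(f,\psi\phi_i).
\]
All integrals are taken over $D$ and are assumed to be exact.

Now let the load depend on a parameter $\omega$, which has law $\mathbb P$ on a compact subset $\Omega$ of a Euclidean space, with $f\in C(\Omega;L^2(D))$. As in \cite{LKH}, a network $\alpha:\Omega\to\R^N$ is trained on the residual. The population and empirical losses are
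\[
\LL(\alpha)=\int_\Omega|A\alpha(\omega)-F(\omega)|^2\,d\mathbb P,\qquad
\LL^M(\alpha)=\frac1M\sum_{j=1}^M|A\alpha(\omega_j)-F(\omega_j)|^2,
\]
where the $\omega_j$ are independent samples from $\mathbb P$. The prediction is $\widehat u[\alpha]=\sum_k\alpha_k\psi\phi_k$.

\begin{remark}
The following explanation of \eqref{eq:psi} is heuristic and is not used in the proofs. At the outflow boundary, $\psi$ is close to the classical profile $1-e^{-\beta\rho/\e}$. At the inflow boundary it is close to the profile of the adjoint equation. The measure $\e|\nabla\psi|^2dx$ concentrates to $\frac12|b\cdot\nu|\,dS$, the boundary term that imposes an inflow condition weakly. The other two terms in $m$ keep the layer thin near corners and characteristic points.
\end{remark}

\subsection{Convergence analysis}
\paragraph{Analytic framework}
Let $\NN_1\subset\NN_2\subset\cdots$ be compact subsets of $C(\Omega;\R^N)$ with dense union. For instance, $\NN_n$ may consist of two-layer networks with a continuous nonpolynomial activation whose width and parameters are bounded by $n$ \cite{LLPS}. Let $u_{h,n,M}$ be the prediction of any minimizer of $\LL^M$ over $\NN_n$. As in \cite{LKH}, we ignore the optimization error. We split
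\[
u-u_{h,n,M}=(u-u_h)+(u_h-u_{h,n,M})
\]
and write $\|v\|_{\e,\Omega}^2=\int_\Omega\|v(\omega)\|_\e^2\,d\mathbb P$.

\paragraph{Finite element error}
Our first theorem allows closed streamlines, stagnation points and arbitrary characteristic parts of the boundary.

\begin{theorem}\label{thm:conv}
For every $f\in L^2(D)$,
\[
\lim_{h\to0}\ \sup_{0<\e\le1}\|u-u_h\|_\e=0 .
\]
The convergence is uniform for $f$ in compact subsets of $L^2(D)$.
\end{theorem}

To obtain a rate, we assume that the streamlines through corners and characteristic points form a thin set.

\begin{assumption}\label{ass:G}
The time for which a streamline can remain in $D$ is bounded. Moreover, there are $P_1,\dots,P_J\in C^2(\R^d)$ with $b\cdot\nabla P_j=0$ in $D$ such that $\delta=\min\{1,|P_1|,\dots,|P_J|\}$ satisfies
\[
|\{x\in D:\delta(x)<t\}|\lesssim t\quad(t>0),\qquad \delta\lesssim|\sigma|\quad\text{on }\partial D .
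\]
\end{assumption}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:G}, for every $f\in C^2(\overline D)$,
\[
\sup_{0<\e\le1}\|u-u_h\|_\e\lesssim h^{1/4}\|f\|_{C^2(\overline D)} .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:fe}. The proofs apply to any Galerkin space that contains $V_h$, and thus to elements of higher degree.

\paragraph{Stability of the loss}
The error bounds of \cite{HKL} are governed by the condition number of $A$. For our basis it stays bounded as $\e\to0$.

\begin{theorem}\label{thm:stab}
For all $\alpha\in\R^N$,
\[
h^{d/2}|\alpha|\lesssim\|\widehat u[\alpha]\|_\e\lesssim h^{-d/2}|A\alpha| .
\]
The spectral condition number of $A$ is $O(\e h^{-2}+h^{-1})$.
\end{theorem}

\paragraph{Convergence of the network}
We can now state the parameter-uniform counterpart of the convergence theorem in \cite{LKH}. It is proved together with Theorem~\ref{thm:stab} in Appendix~\ref{app:net}.

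\begin{theorem}\label{thm:net}
Along any sequence of meshes with $h\to0$, with probability one,
\[
\lim_{h\to0}\ \limsup_{n\to\infty}\ \limsup_{M\to\infty}\ \sup_{0<\e\le1}\|u-u_{h,n,M}\|_{\e,\Omega}=0 .
\]
If Assumption~\ref{ass:G} holds and the loads are bounded in $C^2(\overline D)$, then every network $\alpha$, however it was trained, satisfies
\begin{equation}\label{eq:apost}
\|u-\widehat u[\alpha]\|_{\e,\Omega}\lesssim h^{1/4}+h^{-d/2}\LL(\alpha)^{1/2}.
\end{equation}
\end{theorem}

The factor $h^{-d/2}$ is a normalization, since $|F|\lesssim h^{d/2}\|f\|$.

\section{Examples and optimality}\label{sec:ex}
\subsection{Complex domains}
On the unit disc with $b=(\pm1,0)$, we may take $r=1$ and $\rho=(1-|x|^2)/2$, so that
\[
\psi=1-\exp\Bigl(-\frac{\rho}{\e}\sqrt{x_1^2+\rho^2+\e^{2/3}}\Bigr).
\]
More generally, Assumption~\ref{ass:D} holds for $C^4$ domains, Lipschitz polytopes, and Lipschitz curvilinear polygons with $C^4$ sides. Let $E$ be the set of corners, or of faces of codimension at least two. Let $\rho^*$ and $r$ be the regularized distances to $\partial D$ and $E$ \cite[Ch.~VI]{Stein}, with $r=1$ if $E=\emptyset$. Where $\rho^*/r$ is small, $\dist(\cdot,\partial D)$ is locally the distance to one smooth side. We obtain $\rho$ by gluing this distance to $\rho^*$ with a cutoff function of $\rho^*/r$.

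Assumption~\ref{ass:G} holds in the following two cases.
\begin{enumerate}
\item[(a)] $D$ is a Lipschitz polytope and $b\ne0$ is constant. Take nonconstant affine $P_j$ vanishing on hyperplanes parallel to $b$ that together contain $E$ and the characteristic facets. On the other facets $|b\cdot\nu|\gtrsim1$ and $\delta\lesssim r$.
\item[(b)] $D$ is a curvilinear polygon, possibly with holes or without corners, and $b=\pm(\partial_2H,-\partial_1H)$ with $H\in C^3$ and $\partial_2H>0$. On each side, $b\cdot\nu$ either vanishes identically or has only simple zeros, none at a corner. Take $P_j=H-H_j$, where the $H_j$ are the values of $H$ at the corners and at these zeros. Up to sign, $b\cdot\nu$ is the tangential derivative of $H$. Hence $|H-H_j|\asymp(b\cdot\nu)^2$ on the boundary near a simple zero.
\end{enumerate}
With $H=x_2$, case (b) contains the disc, the polygon and the square with a hole from \cite{LKH}.

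\subsection{Additive correctors}
The one-dimensional construction does not extend literally, because the amplitude of the layer becomes an arbitrary function on the outflow boundary.

\begin{proposition}\label{prop:add}
Let $d\ge2$, and suppose that $\sigma>0$ somewhere on $\partial D$. For each integer $q\ge0$ there are $c_q>0$ and a space $\mathcal F\subset L^2(D)$ of dimension $q+1$ with the following property. For every $h$ and all spaces $Y_\e\subset H^1_0(D)$ of dimension at most $q$, the Galerkin solutions $\tilde u_h$ in $(S_h\cap H_0^1(D))+Y_\e$ satisfy
\[
\liminf_{\e\to0}\ \max_{f\in\mathcal F,\ \|f\|=1}\|u-\tilde u_h\|_\e\ge c_q .
\]
\end{proposition}

\subsection{Rate of convergence}
Let $D=(-2,2)^2\setminus\{|x|\le1\}$, $b=(1,0)$ and $c=f=1$. The rectangle $Q=[\frac54,\frac74]\times[\frac12,\frac32]$ straddles the edge of the wake of the hole. Take shape-regular, quasi-uniform triangulations whose edges near $Q$ make angles with $b$ that are bounded away from $0$ and $\pi$. Obtain $\mathcal T_h$ by joining the barycenter of each triangle near $Q$ to its three vertices.

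\begin{theorem}\label{thm:sharp}
In this setting, $\liminf_{\e\to0}\|u-u_h\|\gtrsim h^{1/4}$ for all sufficiently small $h$.
\end{theorem}

Thus Theorem~\ref{thm:rate} is sharp even in the $L^2$ norm. The only property of the corrector that the lower bound uses is that $\psi\to1$ in $C^1(Q)$. No other choice of boundary multiplier can therefore improve the exponent. Both lower bounds are proved in Appendix~\ref{app:low}.

\subsection{Equations without reaction}\label{sec:c0}
The two-dimensional experiments in \cite{LKH} have $c=0$ and a constant unit vector $b$. The substitution $u=e^{b\cdot x/4}\tilde u$ gives
\[
-\e\Delta\tilde u+\Bigl(1-\frac\e2\Bigr)b\cdot\nabla\tilde u+\Bigl(\frac14-\frac\e{16}\Bigr)\tilde u=e^{-b\cdot x/4}f .
\]
We apply the method to this equation. This amounts to using the trial functions $e^{b\cdot x/4}\psi\phi_k$ and the test functions $e^{-b\cdot x/4}\psi\phi_i$. The constants in Theorems~\ref{thm:rate} and~\ref{thm:stab} depend on the coefficients only through their $C^2$ norms, $c_0$ and Assumption~\ref{ass:G}, so they are uniform over this family. Theorem~\ref{thm:conv} follows by density of smooth loads. Hence all four convergence and stability theorems hold for $c=0$ under Assumption~\ref{ass:G}.

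The exponential weights cannot simply be omitted. On the meshes of Theorem~\ref{thm:sharp}, the unsplit triangles in $Q$ outnumber their vertices when $h$ is small. Some nonzero combination $z$ of the nodal functions at their barycenters therefore has $\partial_1z$ orthogonal to all nodal functions of the unsplit mesh. It is also orthogonal to the barycentric nodal functions, and hence to $S_h$. For $c=0$, the coefficient vector $\alpha$ of $z$ then satisfies $A\alpha\to0$ as $\e\to0$, so Theorem~\ref{thm:stab} fails.

\section{Conclusions}\label{sec:concl}
Multiplying the nodal basis by the function \eqref{eq:psi} makes the FEONet parameter-uniform on complex domains. The network still has one output per node and is still trained on the Galerkin residual alone. For linear elements the worst-case uniform rate is exactly $h^{1/4}$, and the obstruction lies in the interior of the domain.

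The results have limitations. They concern the energy norm and do not assert pointwise accuracy inside characteristic layers. They assume exact integration, so an implementation needs quadrature adapted to $\psi$ near the boundary. We report no numerical experiments, and we have not determined the sharp uniform rate for elements of higher degree.

\appendix
\section{Proofs of the theoretical results}\label{app}
We use the following standard facts on a bounded Lipschitz domain. First, $|\{\rho<t\}|\lesssim t$, so that
\begin{equation}\label{eq:strip}
\int_De^{-\rho/a}\,dx\lesssim a\qquad(a>0).
\end{equation}
Second, Hardy's inequalities hold \cite[\S1.4.4]{Gri}:
\begin{align}
\|z/\rho\|&\lesssim\|\nabla z\|\le\e^{-1/2}\|z\|_\e &&\text{for }z\in H^1_0(D),\label{eq:hardy}\\
\|\rho^{-1/4}\nabla R\|+\|\rho^{-5/4}R\|&\lesssim\|R\|_{H^{5/4}} &&\text{for }R\in H^1_0(D)\cap H^{5/4}(D).\label{eq:hardy2}
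\end{align}
Third, the inverse of the Dirichlet Laplacian is bounded from $H^{-3/4}(D)$ to $H^{5/4}(D)$ \cite[Theorem~0.5]{JK}. Interpolating between $H^{-1}$ and $L^2$, we get
\begin{equation}\label{eq:shift}
\|R\|_{H^{5/4}}\lesssim\|\nabla R\|^{3/4}\|\Delta R\|^{1/4}\qquad\text{if }R\in H^1_0(D),\ \Delta R\in L^2(D).
\end{equation}

\subsection{Estimates for the corrector}
Write $\xi=\rho/r$ and $\Theta=m\rho/\e$, so that $\psi=1-e^{-\Theta}$ and $\xi\le m\lesssim1$. Put $g=-\e\Delta\psi+b\cdot\nabla\psi$.

\begin{lemma}\label{lem:psi}
We have $\|1-\psi\|\lesssim\e^{1/3}$, and pointwise in $D$,
\begin{gather}
|\nabla\psi|\lesssim(\rho+\e)^{-1},\qquad |\nabla^j\psi|\lesssim\psi\rho^{-j}\quad(j=1,2),\label{eq:dpsi}\\
(\rho+\e)|g|\lesssim e^{-\Theta/2}\Bigl(m-\beta+\frac{\e}{rm^2}\Bigr).\label{eq:g}
\end{gather}
\end{lemma}

\begin{proof}
The first claim follows from $\Theta\ge\rho\e^{-2/3}$ and \eqref{eq:strip}. Assumption~\ref{ass:D} gives $|\nabla^j\beta|+|\nabla^j\xi|\lesssim r^{-j}$ for $j=1,2$. Hence $|\nabla m|\lesssim1/r$ and $|\nabla^2m|\lesssim1/(mr^2)$. Using $\xi\le m$, we obtain
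\[
\e\nabla\Theta=m\nabla\rho+O(\xi),\qquad \e|\nabla^2\Theta|\lesssim1/r .
\]
In particular $|\nabla\Theta|\lesssim1/\e$ and $|\nabla^j\Theta|\lesssim\Theta\rho^{-j}$ for $j=1,2$. Since $(\Theta+\Theta^2)e^{-\Theta}\lesssim\psi\le1$, this proves \eqref{eq:dpsi}. Next, because $|\nabla\rho|^2=1+O(\xi)$,
\[
e^{\Theta}g=\e|\nabla\Theta|^2+b\cdot\nabla\Theta-\e\Delta\Theta
=\frac{m(m-\beta)}{\e}+O\Bigl(\frac{\rho+\e}{\e r}\Bigr).
\]
Multiplying by $\rho+\e\lesssim(1+\Theta)\e/m$ gives \eqref{eq:g}.
\end{proof}

\subsection{The residual of an outer solution}
\begin{definition}
Let $|f|\le C_0$ and $0<\ell\le1$. A Lipschitz function $W$ on $\overline D$ is an \emph{outer solution for $f$ at scale $\ell$}, with constant $C_0$, if
\begin{enumerate}
\item[(i)] $|W|\le C_0$, $|\nabla W|\le C_0/\ell$, $\|\nabla W\|\le C_0\ell^{-1/2}$ and $\|TW-f\|\le C_0\ell^{1/2}$;
\item[(ii)] $W=0$ wherever $\rho+|\sigma|\le\ell/C_0$;
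\item[(iii)] $|W|\le C_0\ell$ on $\partial D\cap\{\sigma<0\}$.
\end{enumerate}
\end{definition}

From now on, hidden constants may depend on $C_0$ but not on $\ell$.

\begin{lemma}\label{lem:res}
Let $W$ be an outer solution for $f$ at a scale $\ell\ge\sqrt\e$. Then
\begin{gather}
\|(\rho+\e)gW\|\lesssim(\e\ell)^{1/2},\label{eq:gW}\\
|B[\psi W,z]-(f,z)|\lesssim\ell^{1/2}\|z\|_\e\qquad\text{for all }z\in H^1_0(D).\label{eq:res}
\end{gather}
In particular, $\|u-\psi W\|_\e\lesssim\ell^{1/2}$.
\end{lemma}

\begin{proof}
Let $c_1>0$ be a small constant. Where $\rho\ge c_1\ell$, we have $\Theta\gtrsim\e^{-1/6}$ and $r\gtrsim\sqrt\e$. There the right side of \eqref{eq:g} is $O(\e)$, which is at most $O((\e\ell)^{1/2})$.

Now let $\rho(x)<c_1\ell$ and $W(x)\ne0$. By (ii), $|\sigma(x)|\ge\ell/(2C_0)$ if $c_1$ is small. Since $\sigma$ is Lipschitz, it has the same sign at $x$ and at a nearest boundary point, again if $c_1$ is small. From $r\beta^2\gtrsim\ell$ and $\e\le\ell^2$ we get
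\[
m\ge|\beta|\gtrsim\ell^{1/2},\qquad \frac{\e}{rm^2}\lesssim\ell,\qquad \xi=\frac{\Theta\e}{rm}\lesssim\Theta\ell .
\]
If $\beta(x)>0$, then
\[
m-\beta=\frac{\xi^2+\e^{2/3}}{m+\beta}\le\xi+\frac{\e^{2/3}}{\beta}\lesssim\Theta\ell+\ell^{5/6}.
\]
If $\beta(x)<0$, then (i) and (iii) give $|W(x)|\lesssim\ell+\rho/\ell$, and so
\[
(m-\beta)|W|\le2m|W|\lesssim\ell+\Theta\e/\ell\le(1+\Theta)\ell .
\]
In both cases \eqref{eq:g} yields $(\rho+\e)|gW|\lesssim\ell^{5/6}e^{-\Theta/4}$, where $\Theta\gtrsim\ell^{1/2}\rho/\e$. By \eqref{eq:strip}, the $L^2$ norm over this region is $O(\ell^{5/6}\e^{1/2}\ell^{-1/4})=O(\e^{1/2}\ell^{7/12})$. This proves \eqref{eq:gW}.

For $z\in C_c^\infty(D)$, integration by parts gives
\[
B[\psi W,z]-(f,z)=\e(\psi\nabla W,\nabla z)-\e(\nabla\psi\cdot\nabla W,z)+(\psi TW-f,z)+(gW,z).
\]
By \eqref{eq:dpsi} and \eqref{eq:hardy}, the first two terms are $O(\e^{1/2}\|\nabla W\|\,\|z\|_\e)$, and $\e^{1/2}\|\nabla W\|\lesssim\ell^{1/2}$. For the third,
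\begin{equation}\label{eq:third}
\|\psi TW-f\|\le\|TW-f\|+C_0\|1-\psi\|\lesssim\ell^{1/2}.
\end{equation}
The last is at most $\|\rho gW\|\,\|z/\rho\|\lesssim\ell^{1/2}\|z\|_\e$. Density gives \eqref{eq:res}, and coercivity gives the final claim.
\end{proof}

\subsection{Approximation in the weighted space}
Let $h$ be small. For each node $x_i$, choose a ball in $D$ of radius $\asymp h$ at distance $O(h)$ from $x_i$. Define $\Pi_hv\in S_h$ by letting $\Pi_hv(x_i)$ be the value at $x_i$ of the best affine $L^2$ approximation to $v$ on this ball. This operator of Cl\'ement type reproduces affine functions and enlarges supports by $O(h)$. For a suitable ball $\widetilde K\supset K$ of radius $O(h)$, it satisfies
\[
\|\Pi_hv\|_{L^2(K)}\lesssim\|v\|_{L^2(\widetilde K\cap D)},\qquad
\|\nabla\Pi_hv\|_{L^2(K)}\lesssim\|\nabla v\|_{L^2(\widetilde K)}\quad\text{if }\widetilde K\subset D.
\]
Write $\|v\|_{1,h}=\|v\|+h\|\nabla v\|$. Extending $v$ to $\R^d$ and applying the Bramble--Hilbert lemma \cite{DS}, we get
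\begin{equation}\label{eq:clem}
\begin{aligned}
\|v-\Pi_hv\|_{1,h}&\lesssim h^s\|v\|_{H^s(D)}\qquad(s=5/4,\ 2),\\
\|v-\Pi_hv\|_{L^\infty(D)}+h\|\nabla\Pi_hv\|_{L^\infty(D)}&\lesssim h\|\nabla v\|_{L^\infty(D)} .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:app}
For $R\in H_0^1(D)\cap H^{5/4}(D)$ there is $v_h\in V_h$ with $\|R-v_h\|_{1,h}\lesssim h^{5/4}\|R\|_{H^{5/4}}$.
\end{lemma}

\begin{proof}
Let $z_h\in S_h$ equal $\Pi_hR$ at the nodes in $D$ whose distance from $\partial D$ is at least $2h$, and vanish at the other nodes. Local stability and the inverse inequality give
\[
\|\Pi_hR-z_h\|_{1,h}\lesssim\|R\|_{L^2(\{\rho<Ch\})}\lesssim h^{5/4}\|\rho^{-5/4}R\| .
\]
Let $w_h\in S_h$ be the Lagrange interpolant of $z_h/\psi$, taken to be zero where $z_h=0$. Put $v_h=\psi w_h$.

Consider an element $K$ on which $z_h\not\equiv0$. On $K$, the function $\rho$ is comparable to a constant $\rho_K\gtrsim h$. By \eqref{eq:dpsi}, $\psi$ is also comparable to a constant there. Since $z_h$ is affine on $K$,
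\[
\psi|\nabla^2(z_h/\psi)|\lesssim\rho_K^{-1}|\nabla z_h|+\rho_K^{-2}|z_h| .
\]
The $L^\infty$ interpolation estimate, the bound $h|\nabla\psi|\lesssim\psi$, and equivalence of norms for affine functions now give
\[
\|z_h-v_h\|_{L^2(K)}+h\|\nabla(z_h-v_h)\|_{L^2(K)}
\lesssim h^2\bigl(\rho_K^{-1}\|\nabla z_h\|_{L^2(K)}+\rho_K^{-2}\|z_h\|_{L^2(K)}\bigr).
\]
The right side is bounded by a constant times
\[
h^{5/4}\bigl(\|\rho^{-1/4}\nabla R\|_{L^2(\widetilde K\cap D)}+\|\rho^{-5/4}R\|_{L^2(\widetilde K\cap D)}\bigr).
\]
Indeed, if $\rho_K/h$ exceeds a large constant, then $z_h=\Pi_hR$ on $K$ and $\rho\asymp\rho_K$ on $\widetilde K\subset D$, so local stability applies. Otherwise $\rho_K\asymp h$, and we use the inverse inequality and $L^2$ stability. Summing squares over $K$ and using \eqref{eq:hardy2} and \eqref{eq:clem} completes the proof.
\end{proof}

\subsection{Finite element error}\label{app:fe}
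By coercivity,
\begin{equation}\label{eq:triv}
\|u\|_\e+\|u_h\|_\e\lesssim\|f\| .
\end{equation}

\begin{proposition}\label{prop:main}
Suppose that for every $\ell\in(0,1]$ the load $f$ has an outer solution $U_\ell$ at scale $\ell$, with a fixed constant $C_0$ and with $\|U_\ell\|_{H^2}\le C_0\ell^{-3/2}$. Then $\|u-u_h\|_\e\lesssim h^{1/4}$ for all $\e\in(0,1]$.
\end{proposition}

\begin{proof}
By \eqref{eq:triv} we may assume that $h$ is small.

\emph{Case $\e\le h$.} Let $\ell=\sqrt h$, $U=U_\ell$ and $W=\Pi_hU$. By \eqref{eq:clem},
\[
\|W-U\|_{H^1}\lesssim h\ell^{-3/2}=\ell^{1/2},\qquad |W-U|\lesssim h/\ell=\ell,\qquad |\nabla W|\lesssim1/\ell .
\]
The support grows by only $O(\ell^2)$, and $\rho+|\sigma|$ is Lipschitz. So $W$ is an outer solution at scale $\ell$, with a larger constant. Since $\psi W\in V_h$, we may use \eqref{eq:res} with $z=\psi W-u_h$ to get $\|u_h-\psi W\|_\e\lesssim h^{1/4}$. Lemma~\ref{lem:res} gives the same bound for $\|u-\psi W\|_\e$.

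\emph{Case $\e\ge h$.} Let $\ell=\sqrt\e$, $U=U_\ell$ and $R=u-\psi U$. By Lemma~\ref{lem:res}, $\|R\|_{H^1}\lesssim\e^{-1/4}$. Moreover,
\[
\e\Delta R=TR-\e\psi\Delta U-2\e\nabla\psi\cdot\nabla U+(\psi TU-f)+gU .
\]
Each term on the right is $O(\e^{-1/4})$ in $L^2$, by the bounds on $U$ together with \eqref{eq:dpsi}, \eqref{eq:third} and \eqref{eq:gW}. Thus $\|\Delta R\|\lesssim\e^{-5/4}$, and \eqref{eq:shift} gives
\[
\|R\|_{H^{5/4}}\lesssim\e^{-1/2}.
\]
Take $v_h$ from Lemma~\ref{lem:app} and set
\[
\eta=u-(\psi\Pi_hU+v_h)=\psi(U-\Pi_hU)+(R-v_h).
\]
Since $h|\nabla\psi|\lesssim h/\e\le1$,
\[
\|\eta\|_{1,h}\lesssim h^2\e^{-3/4}+h^{5/4}\e^{-1/2}\lesssim h^{5/4}\e^{-1/2}.
\]
Integrating the convection term by parts shows that
\[
|B[\eta,z]|\lesssim\bigl(\e^{1/2}\|\nabla\eta\|+\e^{-1/2}\|\eta\|\bigr)\|z\|_\e .
\]
Galerkin orthogonality and coercivity therefore give
\[
\|u-u_h\|_\e\lesssim\e^{1/2}\|\nabla\eta\|+\e^{-1/2}\|\eta\|\le\e^{1/2}h^{-1}\|\eta\|_{1,h}\lesssim h^{1/4}.\qedhere
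\]
\end{proof}

It remains to construct outer solutions. We may assume that $b$ has compact support. Let $X_t$ be its flow, and set
\[
\tau(x)=\inf\{t>0:X_{-t}x\notin D\},\qquad
G_tf(x)=f(X_{-t}x)\exp\Bigl(-\int_0^tc(X_{-s}x)\,ds\Bigr).
\]
Then $\partial_tG_tf=-TG_tf$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Normalize $\|f\|_{C^2(\overline D)}=1$ and let $u_0(x)=\int_0^{\tau(x)}G_tf(x)\,dt$. Suppose that $\delta(x)>0$. Since $\delta$ is constant along streamlines, the entry point $y=X_{-\tau(x)}x$ satisfies $(r\beta^2)(y)\gtrsim\delta(x)$. The streamline thus enters $D$ transversally at a smooth boundary point. Apply the implicit function theorem to $\rho(X_{-\tau}x)=0$, and recall that $\tau$ is bounded. It follows that $\tau$ is $C^2$ near $x$, with
\[
|\nabla\tau(x)|\lesssim|\beta(y)|^{-1}\lesssim\delta(x)^{-1/2},\qquad
|\nabla^2\tau(x)|\lesssim r(y)^{-1}|\beta(y)|^{-3}\lesssim\delta(x)^{-3/2}.
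\]
Hence on $\{\delta>0\}$ we have $Tu_0=f$ and $|\nabla^ju_0|\lesssim\delta^{-j}$ for $j=0,1,2$.

Let $\chi:\R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. Define
\[
U_\ell=u_0\prod_{j=1}^J\chi(P_j/\ell).
\]
The product is constant along streamlines. It vanishes where $\delta<\ell$ and equals one where $\delta>2\ell$. Therefore $\|TU_\ell-f\|\lesssim\ell^{1/2}$, and $|\nabla^jU_\ell|\lesssim\delta^{-j}\mathbf 1_{\{\delta\ge\ell\}}$ for $j\le2$. Since $|\{\delta<t\}|\lesssim t$, we get $\|\nabla^jU_\ell\|\lesssim\ell^{1/2-j}$ for $j=1,2$. This proves (i) and the $H^2$ bound.

Both $\delta$ and $\sigma$ are Lipschitz, so $\delta\lesssim\rho+|\sigma|$ in $D$. This gives (ii). At an inflow point $\tau$ tends to zero, so $U_\ell$ vanishes there, which gives (iii). Proposition~\ref{prop:main} completes the proof.
\end{proof}

Let $\UU$ be the space of functions in $C^2(\overline D)$ that vanish near $\partial D\cap\{\sigma\le0\}$. The next lemma belongs to the classical theory of transport equations; the use of Sard's theorem in this context is due to Bardos \cite{Bar}. We prove the form that we need.

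\begin{lemma}\label{lem:dense}
The space $T\UU$ is dense in $L^2(D)$.
\end{lemma}

\begin{proof}
The map $(t,y)\mapsto X_{-t}y$ is Lipschitz on $[0,2]\times\partial D$, and its Jacobian is a bounded multiple of $|b\cdot\nu|$. By the area formula, the compact set
\[
Z=\{X_{-t}y:\ 0\le t\le2,\ y\in\partial D,\ \sigma(y)=0\}
\]
has measure zero. Put $G_t^Df=\mathbf 1_{\{\tau>t\}}G_tf$. A change of variables and $c-\frac12\diver b\ge c_0$ give $\|G_t^Df\|\le e^{-c_0t}\|f\|$. Let $\zeta$ be smooth and nonincreasing, with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. We claim that for $f\in C_c^2(D\setminus Z)$,
\begin{equation}\label{eq:claim}
U:=\int_0^2\zeta(t)G_t^Df\,dt\in\UU,\qquad TU=f+\int_1^2\zeta'(t)G_t^Df\,dt .
\end{equation}
By a partition of unity, we may assume that $f$ is supported in a small closed ball $O$ around a point $x_0\in D\setminus Z$. There are two cases.

If $X_tx_0\in D$ for $0\le t\le2$, then the same holds for all points of $O$, and we put $t_1=2$. Otherwise the streamline first meets $\partial D$ at a time $t_0\le2$. It does so at a point where $\sigma>0$, because $x_0\notin Z$. Choose $t_1$ slightly larger than $t_0$, and then choose $O$ small. By transversality, every streamline from $O$ meets $\partial D$ exactly once during $[0,t_1]$, at a point where $\sigma>0$, and lies outside $\overline D$ at time $t_1$.

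In both cases we have, in $D$, $G_t^Df=G_tf$ for $t\le t_1$ and $\zeta(t)G_t^Df=0$ for $t\ge t_1$. Thus $U=\int_0^{t_1}\zeta(t)G_tf\,dt$ belongs to $\UU$, and integration by parts in $t$ proves \eqref{eq:claim}.

It follows that $\dist(f,T\UU)\le e^{-c_0}\|f\|$ for a dense set of $f$, and hence for all $f\in L^2(D)$. So no nonzero $f$ is orthogonal to $T\UU$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
If $U\in\UU$, then $\rho+|\sigma|$ has a positive minimum on the support of $U$. Hence $U$ is an outer solution for $f=TU$ at every scale, with one constant. Proposition~\ref{prop:main} proves the theorem for such loads, and they are dense by Lemma~\ref{lem:dense}. The linear maps $f\mapsto u-u_h$ are uniformly bounded by \eqref{eq:triv}. The convergence therefore extends to all of $L^2(D)$, uniformly on compact sets.
\end{proof}

\subsection{Stability and convergence of the network}\label{app:net}
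\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $v=\sum_k\alpha_k\phi_k$. We have $1/\psi\le1+1/\Theta\le1+\e^{2/3}/\rho$. The condition $|K\cap D|\gtrsim|K|$ and \eqref{eq:hardy} give
\[
h^{d/2}|\alpha|\lesssim\|v\|\le\|\psi v\|+\e^{2/3}\|\psi v/\rho\|\lesssim\|\psi v\|_\e .
\]
Together with $\|\psi v\|_\e^2\lesssim\alpha\cdot A\alpha\le|\alpha||A\alpha|$, this proves both inequalities. In particular $\|A^{-1}\|_2\lesssim h^{-d}$.

To bound $A$, write the convection term in skew-symmetric form:
\[
B[\psi v,\psi w]=\e\bigl(\nabla(\psi v),\nabla(\psi w)\bigr)
+\int_D\psi^2\Bigl[\tfrac12\,b\cdot(w\nabla v-v\nabla w)+(c-\tfrac12\diver b)vw\Bigr]dx .
\]
Since $D$ is Lipschitz, $|K\cap\{0<\rho<t\}|\lesssim th^{d-1}$. By \eqref{eq:dpsi}, $\e\int_{K\cap D}|\nabla\psi|^2\lesssim h^{d-1}$. Hence $|A_{ik}|\lesssim\e h^{d-2}+h^{d-1}$. Each row and column has $O(1)$ nonzero entries, so $\|A\|_2$ satisfies the same bound.
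\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Theorem~\ref{thm:stab}, applied to $\alpha-\alpha^*$, gives
\begin{equation}\label{eq:loss}
\|u_h-\widehat u[\alpha]\|_{\e,\Omega}\lesssim h^{-d/2}\LL(\alpha)^{1/2}.
\end{equation}
With Theorem~\ref{thm:rate}, this proves \eqref{eq:apost}.

Now fix $h$. The matrices $A$ and $A^{-1}$ are bounded uniformly in $\e$, and $0\le\psi\le1$. So the functions $F$ and $\alpha^*=A^{-1}F$, for $\e\in(0,1]$, form bounded equicontinuous families on $\Omega$. By the Arzel\`a--Ascoli theorem and the density of $\bigcup_n\NN_n$,
\[
a_n:=\sup_\e\ \inf_{\alpha\in\NN_n}\LL(\alpha)\longrightarrow0\qquad(n\to\infty).
\]
For fixed $n$, the family $\{|A\alpha-F|^2:\alpha\in\NN_n,\ 0<\e\le1\}$ is also precompact in $C(\Omega)$. The strong law of large numbers, applied to finite nets of this family, shows that almost surely
\[
\gamma_{n,M}:=\sup_\e\ \sup_{\alpha\in\NN_n}|\LL^M(\alpha)-\LL(\alpha)|\longrightarrow0\qquad(M\to\infty).
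\]
Every empirical minimizer has $\LL\le a_n+2\gamma_{n,M}$. We conclude by \eqref{eq:loss} and Theorem~\ref{thm:conv}, since $f(\Omega)$ is compact in $L^2(D)$.
\end{proof}

\subsection{Lower bounds}\label{app:low}
\begin{proof}[Proof of Proposition~\ref{prop:add}]
Since $d\ge2$, there is a subspace $\UU_0\subset\UU$ of dimension $q+1$ on which the boundary trace is injective. The operator $T$ is injective on $\UU$, because $(TU,U)\ge c_0\|U\|^2$. Put $\mathcal F=T\UU_0$.

For $f=TU\in\mathcal F$, Lemma~\ref{lem:res} with $\ell=\sqrt\e$ shows that $u\to U$ in $L^2$ as $\e\to0$. Hence
\[
\e\|\nabla u\|^2=(f,u)-\bigl((c-\tfrac12\diver b)u,u\bigr)\longrightarrow\frac12\int_{\partial D}(b\cdot\nu)U^2\,dS .
\]
On the unit sphere of $\mathcal F$ the convergence is uniform, and the limit is at least some $c_q^2>0$.

By counting dimensions, for each $\e$ there is a unit vector $f\in\mathcal F$ with $\tilde u_h\in S_h$. These functions $\tilde u_h$ are bounded in $L^2$ and lie in a fixed finite-dimensional space. Therefore $\e^{1/2}\|\nabla\tilde u_h\|\to0$, and the claim follows.
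\end{proof}

The last proof tests the Galerkin equations with element bubbles, as in the classical link between bubbles and streamline diffusion \cite{BBFMR}. We show that these equations force more smoothness across the streamlines than the wake has.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: the limit $\e\to0$.} By Lemma~\ref{lem:res} and the proof of Theorem~\ref{thm:rate}, $u\to u_0$ in $L^2(D)$. In $Q$,
\[
u_0=1-e^{-x_1-2}\quad(x_2>1),\qquad u_0=1-e^{-x_1+\sqrt{1-x_2^2}}\quad(x_2<1).
\]
This function is $\frac12$-H\"older continuous on each side of $x_2=1$. Across that line it jumps by $j(x_1)=(1-e^{-2})e^{-x_1}>0$.

In this proof, $K$ denotes an unsplit triangle contained in $Q$, and $\phi_K$ is the nodal function at its barycenter. Let $Q_h$ be the union of these triangles. Fix $h$, and let $\e\to0$ along a sequence that realizes the lower limit. By \eqref{eq:triv}, and since $\psi\to1$ in $C^1(Q)$, a subsequence of $u_h$ converges in $H^1(Q_h)$ to a continuous piecewise linear function $v$. Testing with $\psi\phi_K$ and passing to the limit gives
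\begin{equation}\label{eq:bub}
(\partial_1v+v-1,\phi_K)=0 .
\end{equation}
It suffices to prove that $\mathcal E:=\|u_0-v\|_{L^2(Q_h)}+h^{1/2}\gtrsim h^{1/4}$.

\emph{Step 2: small jumps of the gradient.} For a set $S\subset Q_h$, let $o(S)=\min_{a\in\R}\|v-a\|_{L^2(S)}$. The H\"older continuity of $u_0$, and its boundedness in a strip of width $O(h)$ around the jump, give
\begin{equation}\label{eq:osc}
\sum_Ko(K)^2+\sum_{K\sim K'}o(K\cup K')^2\lesssim\mathcal E^2,
\end{equation}
where $K\sim K'$ means that the triangles share an edge. Let $w$ be the linear interpolant of $v$ on the unsplit mesh. By scaling, $\|v-w\|_{L^2(K)}\lesssim o(K)$. Thus $\|u_0-w\|_{L^2(Q_h)}\lesssim\mathcal E$.

On $K$, the difference $v-w$ is a multiple of $\phi_K$, and $(\partial_1\phi_K,\phi_K)=0$. So \eqref{eq:bub} becomes
\[
\partial_1w|_K=1-\frac{(v,\phi_K)}{(1,\phi_K)} .
\]
The jump of $\partial_1w$ between neighbors $K\sim K'$ is therefore $O(h^{-1}o(K\cup K'))$. The jump of $\nabla w$ is normal to the common edge, and the first component of the unit normal is bounded away from zero. Hence the whole jump of $\nabla w$ satisfies the same bound.

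\emph{Step 3: comparison with the wake.} Let $\ell=\sqrt h$ and $\varphi(x)=\chi(x_1)\zeta((x_2-1)/\ell)$. Here $\chi\in C_c^\infty(\frac54,\frac74)$ is nonnegative and nonzero, and $\zeta\in C_c^\infty(-1,1)$ has $\zeta'(0)=-1$. For small $h$, the support of $\varphi$ lies in the interior of $Q_h$ and meets $O(\ell/h^2)$ edges. Integrating by parts twice and using Step 2 and \eqref{eq:osc}, we get
\[
\Bigl|\int w\,\partial_2^2\varphi\Bigr|\lesssim(\ell/h^2)^{1/2}\mathcal E=\ell^{-3/2}\mathcal E .
\]
Since $\|\partial_2^2\varphi\|\lesssim\ell^{-3/2}$, the same bound holds with $u_0$ in place of $w$. On the other hand,
\[
\ell\int u_0\,\partial_2^2\varphi=\iint\chi(x_1)\,u_0(x_1,1+\ell t)\,\zeta''(t)\,dt\,dx_1\longrightarrow\int\chi j\,dx_1>0\qquad(h\to0).
\]
Thus $\ell^{-1}\lesssim\ell^{-3/2}\mathcal E$, that is, $\mathcal E\gtrsim h^{1/4}$.
\end{proof}

\end{document}
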